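\documentclass[a4paper,11pt]{article}
\usepackage[hscale=0.7,centering]{geometry}
\usepackage{times,amsmath,amssymb,url}

\newcommand{\bM}{\mathbf M}
\newcommand{\prob}{\mathbb P}
\newcommand{\var}{\operatorname{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A long chain approach to the Mossel--Sen 2-SAT threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random 2-SAT formula on $n$ variables in which clauses appear independently, those with $i$ positive literals having probability $\alpha_i/2n$. Mossel and Sen used two-type branching processes to show that, for constants $\alpha_i\ge0$ with $\alpha_0\alpha_2>0$, the satisfiability threshold is $\alpha_1+\sqrt{\alpha_0\alpha_2}=2$. We give a short proof whose only outside ingredient is Chernoff's bound. Above the threshold, a greedy construction finds a chain of implications through $L\approx n^{2/3}$ variables. Only $L+1$ assignments of these variables respect the chain, so a union bound finishes the proof.
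\end{abstract}

\section{Introduction}

\subsection{Background}

The $k$-SAT problem asks whether a given set of boolean clauses, each with $k$ literals, can be satisfied simultaneously. For a random instance, the likely answer changes from yes to no as the number of clauses per variable grows. For uniformly random 2-SAT the change occurs at density one, as shown by Chv\'atal and Reed \cite{CR92} and by Goerdt \cite{Goe96}. The width of the transition was determined in \cite{BBCKW01}.

Mossel and Sen \cite{MS08} located the threshold when the probability of a clause depends on the signs of its literals. Other non-uniform models include prescribed literal degrees \cite{CFS07} and the much more general kernel model of Hladk\'y and Savick\'y \cite{HS}, whose threshold is also given by a spectral radius.

The present paper gives a new proof of the theorem of Mossel and Sen. The harder half of that theorem is unsatisfiability. In the uniform case, Chv\'atal and Reed prove it by a second moment computation for certain unsatisfiable subformulas, called snakes, which requires an analysis of how two snakes can overlap. Mossel and Sen instead extend an argument of Verhoeven \cite{Ver99}. They couple an exploration of the formula to a truncated two-type branching process, invoke the survival criterion for such processes, and control the growth by a martingale estimate. This produces a contradiction with probability bounded away from zero, and the construction is then repeated about $\sqrt n$ times.

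The proof below needs none of these steps. We follow implications from many literals at once, keeping the same number of literals of each sign in every generation. A single binomial tail bound shows that this can be continued for $n^{2/3}$ generations, and tracing one literal back to the start gives a long chain of implications. Truth values are monotone along a chain. Hence so few assignments remain that a small reserve of random clauses eliminates all of them.

Several of the ideas have earlier sources. Finding a long path and then sprinkling a few more edges is a standard way to obtain long cycles in random graphs; see \cite{AKS81,KS13}. A chain closed up at both ends is essentially a snake of \cite{CR92}. The fact that about $\sqrt n$ literals suffice to catch a random clause is used in \cite{Ver99,MS08}. Holding a population at a fixed size is familiar from branching with selection, e.g.\ \cite{BG10}. The contribution here is the unsatisfiability proof that results from combining them, which we have not seen elsewhere, even in the uniform case. For satisfiability we give a condensed form of the first moment argument of \cite{CR92,MS08}, with a direct proof of its combinatorial step.

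\subsection{Definitions and statement of the main result}

Take boolean variables $x_1,\dots,x_n$, with $1$ meaning true and $0$ false. The \emph{literals} are the $x_i$, which have sign $+$, and their complements $\bar x_i$, which have sign $-$. We write $\var(u)$ for the variable of a literal $u$, and use the same notation for sets of literals. Literals are \emph{strongly distinct} if their variables are all different. A \emph{clause} is an unordered disjunction $u\vee v$ of two strongly distinct literals. A \emph{formula} is a set of clauses, and it is \emph{satisfiable} if some assignment makes all of them true.

Fix constants $\alpha_0,\alpha_1,\alpha_2\ge0$. The random formula $F$ contains each clause with $i$ positive literals with probability $\alpha_i/2n$, independently of the other clauses. Throughout, $n$ is large, and implicit constants may depend on the $\alpha_i$. Put
\[
\bM=\begin{bmatrix}M_{++}&M_{+-}\\ M_{-+}&M_{--}\end{bmatrix}
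=\frac12\begin{bmatrix}\alpha_1&\alpha_0\\ \alpha_2&\alpha_1\end{bmatrix},
\qquad
\rho=\frac{\alpha_1+\sqrt{\alpha_0\alpha_2}}{2}.
\]
Direct multiplication shows that
\begin{equation}\label{eq:eigen}
w\bM=\rho w,\qquad\text{where } w=(w_+,w_-)=(\sqrt{\alpha_2},\sqrt{\alpha_0}).
\end{equation}

\begin{theorem}[Mossel and Sen]\label{thm:main}
As $n\to\infty$, the following hold.\\
(a) If $\rho<1$ or $\alpha_0\alpha_2=0$, then $\prob(F\text{ is satisfiable})\to1$.\\
(b) If $\rho>1$ and $\alpha_0\alpha_2>0$, then $\prob(F\text{ is satisfiable})\to0$.
\end{theorem}

The only result we quote is Chernoff's bound \cite[Theorem 2.1]{JLR00}: if $X$ is binomial with mean $\mu>0$, then
\begin{equation}\label{eq:chernoff}
\prob(X\le\mu-a)\le e^{-a^2/(2\mu)}\qquad\text{for all } a\ge0.
\end{equation}

\section{Chains in the implication digraph}

The \emph{implication digraph} of a formula has the literals as its vertices, with an edge $u\to v$ whenever $\bar u\vee v$ belongs to the formula. Thus one clause gives the two edges $u\to v$ and $\bar v\to\bar u$. If $u,v$ are strongly distinct and have signs $\sigma,\tau$, then $F$ has the edge $u\to v$ with probability $M_{\sigma\tau}/n$.

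\begin{definition}
A \emph{chain} on $s\ge2$ variables is a path $y_1\to\dots\to y_s$ of strongly distinct literals. Its \emph{links} are the clauses $\bar y_i\vee y_{i+1}$, $1\le i<s$. Any other clause on two of its variables is a \emph{chord}.
\end{definition}

The next lemma is a form of the bicycle lemma of \cite{CR92}. The first step of its proof is the autarky principle of \cite{MS85}.

\begin{lemma}\label{lem:chords}
Every unsatisfiable formula contains a chain and two distinct chords of that chain.
\end{lemma}

\noindent\textbf{Proof.}
After deleting clauses, we may assume that every proper subformula is satisfiable. Let $Y$ be a nonempty set of strongly distinct literals whose variables occur in the formula. We claim that \emph{some edge leaves $Y$}. Otherwise, every clause $\bar y\vee z$ with $y\in Y$ has $z\in Y$, so making the literals of $Y$ true satisfies all clauses that meet $\var(Y)$. The remaining clauses form a proper subformula on other variables and can be satisfied as well, a contradiction.

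Take a longest chain $y_1\to\dots\to y_s$. The claim for $\{y_s\}$ and for $\{\bar y_1\}$ gives a clause containing $\bar y_s$ and a clause containing $y_1$. No link contains either literal. Neither clause involves a variable outside the chain, since it would then extend the chain. So both are chords, and we are done unless both equal $\bar y_s\vee y_1$.

In that case the chain closes into a directed cycle. The claim for $Y=\{y_1,\dots,y_s\}$ gives an edge $y_i\to z$ with $z\notin Y$. Going around the cycle gives a longest chain ending at $y_i$, so $\var(z)\in\var(Y)$. Hence $z=\bar y_j$ for some $j$, and $\bar y_i\vee\bar y_j$ is a second chord. \hfill$\square$

\section{Proof of Theorem \ref{thm:main} part (a)}

If $\alpha_0=0$, set every variable to $1$. If $\alpha_2=0$, set every variable to $0$. This satisfies $F$, so we may assume that $\rho<1$ and $w_+,w_->0$.

Let $\mathbf 1=(1,1)^T$. Summing over the sequence of signs, the expected number of chains on $s$ variables is at most
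\[
n^s\sum_{\sigma_1,\dots,\sigma_s}\ \prod_{i=1}^{s-1}\frac{M_{\sigma_i\sigma_{i+1}}}{n}
=n\,\mathbf 1^T\bM^{s-1}\mathbf 1
\le \frac{n\,w\bM^{s-1}\mathbf 1}{\min(w_+,w_-)}
=Bn\rho^{s-1},
\]
by \eqref{eq:eigen}, where $B=(w_++w_-)/\min(w_+,w_-)$. Such a chain has at most $2s^2$ possible chords. They are independent of each other and of the links, and each has probability at most $\alpha/2n$, where $\alpha=\max_i\alpha_i$. By Lemma \ref{lem:chords},
\[
\prob(F\text{ is unsatisfiable})
\le\sum_{s\ge2}Bn\rho^{s-1}\Big(2s^2\cdot\frac{\alpha}{2n}\Big)^2
=\frac{B\alpha^2}{n}\sum_{s\ge2}s^4\rho^{s-1}=O(1/n).
\]
\hfill$\square$

\section{An exploration process of fixed width}

The eigenvector $w$ tells us in what proportion to mix the two signs. A set of literals mixed in this proportion implies, in one step, about $\rho$ times as many literals of each sign. We keep just enough of them to replace the set.

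\begin{lemma}\label{lem:long}
If $\rho>1$ and $\alpha_0\alpha_2>0$, then with probability tending to one $F$ contains a chain on $L=\lceil n^{2/3}\rceil$ variables.
\end{lemma}

\noindent\textbf{Proof.}
Put $k_\pm=\lceil w_\pm n^{1/4}\rceil$. We construct sets $S_1,\dots,S_L$, each consisting of $k_+$ positive and $k_-$ negative literals, so that no variable is used twice and every literal of $S_{t+1}$ receives an edge from $S_t$. Following edges backwards from any literal of $S_L$ then gives the chain. The whole construction uses at most $L(k_++k_-)=o(n)$ variables.

Choose $S_1$ without looking at $F$. Given $S_t$, perform the following step first for $\tau=+$ and then for $\tau=-$.
\begin{quote}
Examine all clauses $\bar u\vee v$ such that $u\in S_t$, the sign of $v$ is $\tau$, and $\var(v)$ is still unused. Call $v$ a \emph{candidate} if at least one of these clauses containing $v$ is present. Put the first $k_\tau$ candidates into $S_{t+1}$ and mark their variables as used. If there are too few candidates, stop and declare failure.
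\end{quote}

No clause is examined twice. Indeed, a clause examined from $S_t$ has exactly one variable in $\var(S_t)$, so it determines $u$, $v$ and $\tau$; and clauses examined from later sets have no variable in $\var(S_t)$. Therefore, conditionally on all earlier steps, the number of candidates is binomial, with $n-o(n)$ trials and success probability
\[
1-\Big(1-\frac{M_{+\tau}}n\Big)^{k_+}\Big(1-\frac{M_{-\tau}}n\Big)^{k_-}
\sim\frac{k_+M_{+\tau}+k_-M_{-\tau}}{n}
\sim\frac{\rho k_\tau}{n},
\]
by \eqref{eq:eigen}. Its mean is $(\rho+o(1))k_\tau$, uniformly over steps and histories. Since $\rho>1$, inequality \eqref{eq:chernoff} shows that the step fails with probability at most $\exp(-\Omega(n^{1/4}))$. There are fewer than $2L$ steps, so the probability of any failure tends to zero. \hfill$\square$

\section{Proof of Theorem \ref{thm:main} part (b)}

Fix $\varepsilon>0$ with $(1-\varepsilon)\rho>1$. Let $F'$ and $F''$ be independent random formulas with parameters $(1-\varepsilon)\alpha_i$ and $\varepsilon\alpha_i$ respectively. Clauses belong to $F'\cup F''$ independently, each with probability no larger than in $F$. So it suffices to show that $F'\cup F''$ is unsatisfiable with probability tending to one.

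By Lemma \ref{lem:long}, with probability tending to one $F'$ contains a chain $y_1\to\dots\to y_L$ with $L=\lceil n^{2/3}\rceil$. Condition on such an $F'$ and fix the chain. In an assignment satisfying $F'$, the values of $y_1,\dots,y_L$ have the form $0,\dots,0,1,\dots,1$. This leaves at most $L+1$ possible assignments of the variables of the chain.

Fix one of them. It gives a common value to at least $L/2$ of these variables. For any two of those, say $x_i$ and $x_j$, it violates $x_i\vee x_j$ if the common value is $0$, and $\bar x_i\vee\bar x_j$ if it is $1$. These clauses lie in $F''$ independently, each with probability at least $c/n$, where $c=\varepsilon\min(\alpha_0,\alpha_2)/2>0$. A union bound over the $L+1$ assignments gives
\begin{equation}\label{eq:final}
\prob(F'\cup F''\text{ is satisfiable}\mid F')
\le(L+1)\exp\left(-\frac cn\binom{\lceil L/2\rceil}{2}\right).
\end{equation}
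The right side tends to zero because $L^2/n\ge n^{1/3}$. Theorem \ref{thm:main} is proved. \hfill$\square$

\begin{remark}\normalfont
Theorem \ref{thm:main} asserts no rate of convergence. In part (b), the proof above bounds the probability of satisfiability by $\exp(-\Omega(n^{1/4}))$, while the proof in \cite{MS08} gives $\exp(-\Omega(\sqrt n))$. A reader who wants the best rate can replace Lemma \ref{lem:long} by the following weighted version of the depth-first search of Krivelevich and Sudakov \cite{KS13}.

Assume $\rho>1$ and $\alpha_0\alpha_2>0$, and fix $\delta>0$ with $\lambda=(1-\delta)\rho>1$. Maintain a path $P$, and call a variable used once one of its literals has entered $P$. Whenever $P$ is empty, start it at a literal of an unused variable. Otherwise test, one at a time, the untested edges from the last literal $u$ of $P$ to literals of unused variables. Append the first out-neighbour found, or move $u$ from $P$ to a set $D$ if there is none. Stop when $|P\cup D|=\lfloor\delta n\rfloor$.

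No clause is tested twice, so the answers for the four sign patterns may be read from four independent sequences of $n^2$ Bernoulli trials. Fix $\gamma>0$. By \eqref{eq:chernoff} and a union bound, with probability $1-e^{-\Omega(n)}$ no partial sum of these sequences falls more than $\gamma n$ below its mean. Give literals of sign $\tau$ the weight $h_\tau$, where $h=(\sqrt{\alpha_0},\sqrt{\alpha_2})^T$ satisfies $\bM h=\rho h$, and write $h(S)$ for the total weight of a set $S$. Each literal of $D$ was tested against at least $(1-\delta)n$ literals of each sign, and each success added a literal to $P\cup D$. Hence, on the event above,
\[
h(P\cup D)\ge\lambda h(D)-O(\gamma n),
\quad\text{that is,}\quad
\lambda h(P)\ge(\lambda-1)h(P\cup D)-O(\gamma n).
\]
For small $\gamma$, this shows that $P$ is a chain on $\Omega(n)$ variables. Applying this to $F'$ and using \eqref{eq:final} with $L=|P|$ gives $\prob(F\text{ is satisfiable})\le e^{-\Omega(n)}$. The order of the exponent is optimal, since $F$ is empty with probability $e^{-O(n)}$.
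\end{remark}

\end{document}
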